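# A Short Analysis of the Solution Space of Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse reinforcement learning (IRL), a policy is observed and one asks which reward functions explain it. The linear constraints of Ng and Russell give one answer. Melo, Lopes and Ferreira gave a stricter answer and showed that its closure is the Ng–Russell set. This paper proves their theorem with one substitution. When the inverse Bellman equation is inserted into the constraints, the transition probabilities and the discount factor cancel, and all that remains is to break ties among finitely many numbers. The proof uses no decomposition into value and advantage, no slack variables and no theorem on optimal policies. It applies to every policy, deterministic or not.

## 1 Introduction

Inverse reinforcement learning (IRL) asks for the rewards under which a given policy is optimal in a Markov decision problem (MDP). Ng and Russell [7] described these rewards by linear inequalities, which admit uninformative solutions such as the zero reward. In [4], Melo, Lopes and Ferreira require the optimal actions to be *exactly* those that the policy uses. Their main theorem [4, Theorem 3] states that the Ng–Russell set is the closure of this smaller set.

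Later works describe the same sets in several ways. In [5], the rewards that make a policy optimal are written as a shaping term [6] plus a non-positive term that vanishes on the support of the policy, and [3] gives a finite-horizon version. The strict counterpart appears in [11], and [10] obtains a related description from normal cones. More recently, Batra [1, Lemma A.1] proved a closure statement for deterministic policies by adding a small bonus to the reward.

The contribution of this paper is a simpler proof of the theorem of [4]. We reduce it to the case of zero discount, where it concerns only the largest entries of a list. Specifically,

- one computation serves for both inclusions;
- no reward or $Q$-function is split into a value part and an advantage part;
- the only fact needed about the dynamics is that $I-\gamma K$ is invertible for a stochastic matrix $K$.

The tools are not new. The change of variables is equation (5) of [4], and versions of it are used in [2, 5, 8]. Xu [12] perturbs a $Q$-function and then inverts the Bellman equation to obtain a nearby reward. The simplification consists in carrying out the entire comparison in these variables. Section 4.3 sets it against the earlier arguments.

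## 2 Background

We first fix notation, which is close to that of [4].

### 2.1 Markov Decision Problems

An MDP $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ has finite sets of states $\mathcal X$ and actions $\mathcal A$, transition probabilities $\mathsf P(x,a,y)$, a reward $r:\mathcal X\times\mathcal A\to\mathbb R$ and a discount factor $\gamma\in[0,1)$. Only $r$ varies in what follows. A *policy* $\pi$ specifies a distribution $\pi_x=\pi(x,\cdot)$ over actions at each state $x$.

For $F:\mathcal X\times\mathcal A\to\mathbb R$, let $F_a$ be the vector $F(\cdot,a)$, and let $\mathsf P_a$ be the matrix $\mathsf P(\cdot,a,\cdot)$. Averages over actions are written

$$
\pi[F](x)=\sum_a\pi(x,a)F(x,a),\qquad 
\pi[\mathsf P](x,y)=\sum_a\pi(x,a)\mathsf P(x,a,y).
$$

If $K$ is a stochastic matrix, then $I-\gamma K$ is invertible, because $f=\gamma Kf$ implies $\|f\|_\infty\le\gamma\|f\|_\infty$ and hence $f=0$.

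### 2.2 Optimal Policies

The *greedy actions* of a function $Q:\mathcal X\times\mathcal A\to\mathbb R$ at state $x$ form the set $\mathcal A^Q(x)=\arg\max_a Q(x,a)$. The optimal $Q$-function $Q^*$ is the unique solution of

$$
Q^*(x,a)=r(x,a)+\gamma\sum_y\mathsf P(x,a,y)\max_bQ^*(y,b), \tag{1}
$$

and $\pi$ maximizes the expected discounted reward from every state if and only if $\operatorname{supp}(\pi_x)\subseteq\mathcal A^{Q^*}(x)$ for all $x$ [9]. These standard facts give meaning to the sets defined below. The proof of Theorem 2 does not use them.

## 3 Inverse Reinforcement Learning

This section recalls the two formulas that the theorem relates. Fix a policy $\pi$.

### 3.1 Inverse Bellman Equation

The *inverse Bellman equation* [4, eq. (5)] assigns to a function $Q$ the reward $r=TQ$ given by

$$
r_a=Q_a-\gamma\mathsf P_a\,\pi[Q],\qquad a\in\mathcal A. \tag{2}
$$

Here $T=I-\gamma K$, where $K$ is the stochastic matrix with entries $K\big((x,a),(y,b)\big)=\mathsf P(x,a,y)\pi(y,b)$. Thus $T$ is an invertible linear map of $\mathbb R^{\mathcal X\times\mathcal A}$.

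### 3.2 The Constraints of Ng and Russell

For rewards that depend on state and action, the constraints of [7] take the form [4, eq. (8)]

$$
(I-\gamma\mathsf P_a)\,(I-\gamma\pi[\mathsf P])^{-1}\,\pi[r]\ \ge\ r_a\qquad\text{for all }a\in\mathcal A, \tag{3}
$$

where vectors are compared entry by entry. Let $\hat{\mathcal R}_\pi$ be the set of rewards satisfying (3).

## 4 Characterization of the IRL Solution Set

We now define the stricter solution set, prove the theorem, and compare the proof with its predecessors.

### 4.1 Restricted Optimal Policies

**Definition 1 (Restricted Optimal Policy [4])** *A policy is optimal in the restricted sense if, at every state $x$, it chooses uniformly among all the actions in $\mathcal A^{Q^*}(x)$.*

The corresponding solution set is built in [4, Section 4.2] by taking the $Q$-functions whose greedy actions are exactly those used by $\pi$ and applying (2) to them:

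$$
\mathcal Q_\pi=\big\{Q:\ \mathcal A^Q(x)=\operatorname{supp}(\pi_x)\text{ for all }x\big\},\qquad 
\mathcal R_\pi=T(\mathcal Q_\pi). \tag{4}
$$

These definitions make sense for any policy.

### 4.2 Analysis of IRL Solutions

**Theorem 2** *For every policy $\pi$, and in particular for every policy that is optimal in the sense of Definition 1,*

$$
\hat{\mathcal R}_\pi=\operatorname{cl}(\mathcal R_\pi).
$$

**Proof:** Write an arbitrary reward as $r=TQ$. Averaging (2) over actions gives $\pi[r]=(I-\gamma\pi[\mathsf P])\,\pi[Q]$, so (3) reads

$$
\pi[Q]-\gamma\mathsf P_a\pi[Q]\ \ge\ Q_a-\gamma\mathsf P_a\pi[Q],
$$

that is,

$$
\pi[Q]\ \ge\ Q_a\qquad\text{for all }a. \tag{5}
$$

An average reaches the maximum exactly when all its weight is on maximizers. So (5) says that $\operatorname{supp}(\pi_x)\subseteq\mathcal A^Q(x)$ for all $x$.

The weak linear inequalities (5) therefore define a closed set containing $\mathcal Q_\pi$. Any $Q$ in this set is moved into $\mathcal Q_\pi$ by adding an arbitrarily small $\varepsilon>0$ to the entries with $\pi(x,a)>0$. Hence this set is $\operatorname{cl}(\mathcal Q_\pi)$. Since $T$ and $T^{-1}$ are continuous,

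$$
\hat{\mathcal R}_\pi=T\big(\operatorname{cl}(\mathcal Q_\pi)\big)=\operatorname{cl}\big(T(\mathcal Q_\pi)\big)=\operatorname{cl}(\mathcal R_\pi).\qquad\square
$$

### 4.3 Earlier Characterizations Revisited

**Other forms of the statement.** Besides (4), two equivalent descriptions of $\mathcal R_\pi$ appear in [4]. We check that they give the same set, so that Theorem 2 covers each reading of the original statement.

If $Q\in\mathcal Q_\pi$, then $\pi[Q]$ equals $V=\max_bQ(\cdot,b)$. With $A=Q-V$, equation (2) becomes

$$
r(x,a)=V(x)-\gamma\sum_y\mathsf P(x,a,y)V(y)+A(x,a), \tag{6}
$$

where $A$ is zero on the support of $\pi$ and negative elsewhere. Conversely, any $V$ and any such $A$ arise in this way from $Q=V+A\in\mathcal Q_\pi$. This is the description in [4, eq. (12)].

The same equality $\pi[Q]=\max_bQ(\cdot,b)$ shows that (1) and (2) coincide on $\mathcal Q_\pi$. Thus $r\in\mathcal R_\pi$ if and only if the optimal $Q$-function of $r$ lies in $\mathcal Q_\pi$. When each $\pi_x$ is uniform on its support, this says that $\pi$ is optimal for $r$ in the sense of Definition 1.

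**The original proof.** The proof in [4] starts from (6) and treats the two inclusions separately. One follows by substituting (6) into (3). For the other, a representation of the form (6) is rebuilt from (3) by means of an auxiliary vector, a slack matrix and a further decomposition of that matrix. The sign of the resulting $A$ and the passage to the limit are left implicit. In Section 4.2 the substitution is reversible, so there is nothing to rebuild, and the limit is explicit.

**The explicit feasible set.** The result of Metelli et al. [5] is that $\pi$ is optimal exactly for the rewards (6) with $A$ zero on the support and non-positive elsewhere. Together with the criterion (3) and a limiting argument, it yields Theorem 2. This is the closest route to ours, since it also rests on the bijection between rewards and $Q$-functions. It expresses optimality by conditions on the $Q$-function, solves those conditions in terms of $V$ and $A$, and converts the solution into a formula for $r$. The proof above shows that the last two steps can be omitted.

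**Perturbing the reward.** Batra [1] shows that the rewards making a deterministic policy optimal form the closure of those making it uniquely optimal. That argument uses the continuity of values and advantages in $r$, then adds a bonus to the reward and follows its effect on the values. To obtain Theorem 2 this way, one must also allow several optimal actions per state and identify the two sets, which are defined by optimality, with (3) and (4). Our proof places the bonus on $Q$, where its effect on the greedy actions needs no computation, and it never passes through optimality.

## 5 A Simple Example

Consider two states and two actions. Action $s$ stays in the current state $x$, and action $m$ moves to the other state $\bar x$. Let $\pi$ always stay. The constraint (3) for $s$ is an identity, and for $m$ it is

$$
\frac{r(x,s)-\gamma\,r(\bar x,s)}{1-\gamma}\ \ge\ r(x,m),
$$

which couples the two states. The substitution (2) is

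$$
r(x,s)=(1-\gamma)Q(x,s),\qquad r(x,m)=Q(x,m)-\gamma Q(\bar x,s),
$$

and it turns the constraint into $Q(x,s)\ge Q(x,m)$, separately at each state. The set $\mathcal R_\pi$ corresponds to strict inequality at both states. The zero reward lies in $\hat{\mathcal R}_\pi\setminus\mathcal R_\pi$, and the proof approximates it by $r(x,s)=(1-\gamma)\varepsilon$ and $r(x,m)=-\gamma\varepsilon$.

## 6 Concluding Remarks

We end with two remarks on scope. First, finiteness of the state space is not essential. Let $\mathcal X$ be a measurable space, $\mathcal A$ finite, and $\mathsf P$ and $\pi$ Markov kernels, and work with bounded measurable functions in the supremum norm. Each operator $I-\gamma K$ above then has the bounded inverse $\sum_{n\ge0}\gamma^nK^n$, and the proof of Theorem 2 applies unchanged.

Second, the theorem can fail inside a restricted class of rewards, since the perturbation may leave the class. With one state, two actions and a deterministic $\pi$, every reward that depends only on the state satisfies (3), yet none belongs to $\mathcal R_\pi$.
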